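# Minimax density estimation for fractional integrals of mixing processes: the price of long memory and of smooth paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax integrated risk for the centred marginal density of a process observed continuously on $[0,T]$, when this process is the fractional integral of order $\alpha\in(0,1/2)$ of an unknown stationary input. The input is only assumed to be geometrically strongly mixing, with moments of all orders and positive long-run variance. Such processes violate the long-range half of the Castellana–Leadbetter condition, and the projection estimator has risk of order $T^{2\alpha-1}$. Under the local half of the condition, the minimax rate is nevertheless $1/T$ for $\alpha<1/4$, $\log\log T/T$ for $\alpha=1/4$, and $(\log T)^{4\alpha-1}/T$ for $\alpha>1/4$. Without the local half, only the first rate changes, to $\log\log T/T$. One estimator attains all these rates, given a compact range for $\alpha$ and a lower bound on the mixing exponent. We also find the minimax rate of each cumulant of order $k\ge2$. It is $1/T$ exactly when $k(1-2\alpha)>1$.

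*Key Words:* Castellana–Leadbetter's condition, cumulants, fractional integration, long memory, minimax rates, projection estimator, strong mixing.

## 1 Introduction

### 1.1 The problem and the framework

Let a real stationary process be observed on the whole interval $[0,T]$. Write $f$ for its marginal density, $f_u$ for its bivariate density at lag $u$, and $g_u=f_u-f\otimes f$. Comte & Merlevède (2005) proved that projection estimators of $f$ reach the "super optimal" integrated risk $1/T$ under a variant of the condition of Castellana & Leadbetter (1986). This variant has a local half and a long-range half. For some $u_0>0$ and some integrable function $\omega$, they read:

**WCL1** $\quad\sup_y\int_0^{u_0}|g_u(x,y)|\,du\le\omega(x)$ for all $x$.

**WCL2** $\quad\sup_y\int_{u_0}^{\infty}|g_u(x,y)|\,du\le\omega(x)$ for all $x$.

They gave one example against dropping each half. For a differentiable Gaussian process, their estimator loses a logarithm. For the fractional integral of order $\alpha<1/4$ of an Ornstein–Uhlenbeck process, its risk is at least of order $T^{2\alpha-1}$. The range $\alpha>1/4$ was left undecided.

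These examples concern one estimator. We ask what each half is worth when all estimators compete. To make the question nonparametric, we replace the Ornstein–Uhlenbeck input by an arbitrary mixing process.

Fix $J=[\alpha_-,\alpha_+]\subset(0,1/2)$, $\theta>0$, $L\ge1$ and $u_0\in(0,1]$. Put $a_\beta(s)=s^{\beta-1}\mathbf 1_{s>0}/\Gamma(\beta)$. The strong mixing coefficient $\mathrm{mix}(u)$ of a stationary process $U$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(U_t,t\le0)$ and $B\in\sigma(U_t,t\ge u)$.

**Definition 1** *For $\alpha\in J$, the class $\mathcal F_\alpha$ consists of the processes*
$$X_t=\mu+Y_t,\qquad Y_t=\int_0^\infty a_\alpha(s)U_{t-s}\,ds,$$
*where $\mu\in\mathbb R$ and $U$ is measurable, strictly stationary and centred, with*
$$\|U_0\|_p\le L^p\ \ (p\ge1),\qquad \mathrm{mix}(u)\le Le^{-\theta u},\qquad \sigma^2:=\int_{\mathbb R}\mathrm{Cov}(U_0,U_u)\,du\ge1/L .$$
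*The subclass on which $Y$ has bivariate densities satisfying* WCL1, *with $\int\omega\le L$, is denoted by $\mathcal F^{\rm loc}_\alpha$.*

The integral converges in every $\mathbb L_p$ by Lemma 10 below. From now on, $f$, $\varphi$ and $\kappa_k$ are the density, the characteristic function and the cumulants of $Y_0$. Thus $f$ is the marginal density of $X$ when $\mu=0$, and the centred marginal density otherwise. We claim no improvement for the estimation of $\mu$.

The risk is $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L_2(\mathbb R)$. Our main result is that, for $L$ large enough, the minimax risk has the following order.

| | on $\mathcal F_\alpha^{\rm loc}$ | on $\mathcal F_\alpha$ |
|---|---|---|
| $\alpha<1/4$ | $1/T$ | $\log\log T/T$ |
| $\alpha=1/4$ | $\log\log T/T$ | $\log\log T/T$ |
| $\alpha>1/4$ | $(\log T)^{4\alpha-1}/T$ | $(\log T)^{4\alpha-1}/T$ |

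WCL2 fails for every process in these classes. Its failure costs nothing for $\alpha<1/4$, and less than a factor $\log T$ for all $\alpha<1/2$. WCL1 affects the rate only for $\alpha<1/4$, where it is worth a factor $\log\log T$.

We write $\|\cdot\|_p$ for norms of random variables and $|\cdot|_p$ for norms of kernels. An integer $K\ge4/(1-2\alpha_+)$ is fixed. The positive constants $C,c$ depend only on $J,\theta,L,u_0,K$ and on the orders of the moments and cumulants involved. All statements are for $T$ above a threshold depending on the same quantities.

### 1.2 Some bibliographic remarks

The rate $1/T$ and its link with local time were developed by Bosq (1997) and Bosq & Davydov (1999). For the slower rates caused by regular paths, see Sköld & Hössjer (1999) and Blanke & Bosq (2000). These rates are obtained under short memory.

Under long memory, most results concern Gaussian sequences or linear sequences with independent innovations. Hall & Hart (1990) showed that kernel estimators inherit the error of the sample mean. Giraitis et al. (1996), Ho & Hsing (1996) and Wu (2003) expanded the empirical process in the derivatives of $f$. Our Proposition 3 is an expansion of their type for mixing inputs.

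Recentring the data removes the first term of this expansion (Kulik, 2009; Koul & Surgailis, 2010). The next term has the size of the error of the sample variance, whose mean square is of order $T^{4\alpha-2}$ for $\alpha>1/4$ (see Hosking, 1996). That rate becomes arbitrarily slow as $\alpha$ approaches $1/2$.

Schick & Wefelmeyer (2007) obtained the parametric rate for invertible linear processes with summable coefficients, and Truquet (2016) for some other time series models. Their estimators use residuals that approximate independent innovations. The processes of Definition 1 need not have such innovations. To our knowledge, neither the upper nor the lower bounds in the table were known for them.

### 1.3 Outline of the paper

Long memory damages the occupation measure only through its first $K$ cumulants. We estimate these separately, and substitute the estimates into the empirical characteristic function.

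To estimate a cumulant, we subtract from $X$ a local average over a time scale of order $\log T$. This removes the long memory but changes the cumulant. The change is a sum of cumulants of short pieces of $U$. Each piece can be approximated by fractional differentiation of the data, and is itself a short memory process.

Section 2 sets up these ingredients, and Section 3 gives the upper bound. Section 4 contains examples and the lower bounds, which come from nonlinear perturbations of a Gaussian input. All proofs are in Section 5.

## 2 The projection estimator and the cumulants

### 2.1 The projection estimator

All time averages are taken over $I=[T/2,T]$ and are denoted by a bar. The first half of the data only feeds the filters introduced below. For a process $Z$, let $\hat\kappa_k(Z)$ be the $k$-th cumulant of its normalized occupation measure on $I$.

No smoothness of $f$ was assumed, because it is automatic.

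**Proposition 2** *If $X\in\mathcal F_\alpha$, then for all $\xi\in\mathbb R$ and $u>0$,*
$$|\varphi(\xi)|\le Ce^{-c|\xi|^{1/8}},\qquad |\mathbb Ee^{i\xi(Y_u-Y_0)}|\le Ce^{-c(|\xi|\min(u,1))^{1/8}} .$$

We therefore keep only the frequencies below $D=(\log T)^9$. When $\mu=0$, the projection estimator on the corresponding space is
$$\hat f_D(x)=\frac1{2\pi}\int_{-D}^De^{-i\xi x}\,\overline{e^{i\xi X}}\,d\xi .$$

Let $A_k$ be the Appell polynomials of $Y_0$, given by the formal series $\sum_kA_k(x)z^k/k!=e^{zx}/\mathbb Ee^{zY_0}$. Let $\bar A_k$ be the time average of $A_k(Y_t)$. Put $\ell_T=1$ if $X\in\mathcal F_\alpha^{\rm loc}$, and $\ell_T=\log\log T$ otherwise.

**Proposition 3** *If $X\in\mathcal F_\alpha$, then*
$$\overline{e^{i\xi Y}}=\varphi(\xi)\sum_{k=0}^K\frac{(i\xi)^k}{k!}\bar A_k+R(\xi),\qquad \mathbb E\int_{-D}^D|R(\xi)|^2d\xi\le\frac{C\ell_T}T. \tag{2.1}$$

**Remark 1.** The spectral density of $Y$ is $|\lambda|^{-2\alpha}$ times that of $U$, so $\bar A_1=\bar Y$ has variance of exact order $T^{2\alpha-1}$. By (5.3), the $\bar A_k$ with $k\ge2$ are of smaller order. Hence the risk of $\hat f_D$ is of exact order $T^{2\alpha-1}$ for every centred member of $\mathcal F_\alpha$, including when $\alpha\ge1/4$. Under WCL2 this risk would be $O(D/T)$, by the Fejér kernel argument that ends Section 5.3. So WCL2 fails throughout $\mathcal F_\alpha$.

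### 2.2 Estimation of the order of integration

Let $m=4K\theta^{-1}\log T$. For a kernel $\psi$ on $(0,\infty)$, define the observable process
$$\psi[X]_t=\int_0^{T/(2m)}\psi(s)X_{t-ms}\,ds,\qquad t\in I .$$
If $g$ has bounded variation and vanishes outside $[0,2]$, its fractional derivative is $\mathcal D^\beta g=a_{1-\beta}*dg$. It satisfies $a_\beta*\mathcal D^\beta g=g$.

Differentiating at the true order makes the present almost uncorrelated with the remote past. Accordingly, put $\chi=\mathbf 1_{[2,3]}-\mathbf 1_{[3,4]}$, and let $\hat\Psi(\beta)$ be the empirical covariance on $I$ of $(\mathcal D^\beta\mathbf 1_{[0,1)})[X]$ and $\chi[X]$. Let $\hat\alpha$ be the smallest minimizer of $|\hat\Psi|$ on $J$.

**Proposition 4** *If $X\in\mathcal F_\alpha$, then $\|\hat\alpha-\alpha\|_p\le C\sqrt{\log T/T}$ for every $p\ge1$.*

This rate is familiar for Gaussian sequences with an analytic short memory spectrum (Moulines & Soulier, 1999).

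### 2.3 Estimation of the cumulants

Put
$$N=X-\mathbf 1_{[2,3]}[X],\qquad b_\beta=a_\beta-a_\beta*\mathbf 1_{[2,3]}.$$
For a kernel $g$, an integer $j\ge0$ and $i\in\{0,1\}$, write $g^{j,i}(s)=g(j+s)\mathbf 1_{[i,2)}(s)$. For $2\le k\le K$, define
$$\Gamma_k(\beta)=\sum_{j\ge1}\sum_{i=0}^1(-1)^i\Big\{\hat\kappa_k\big((\mathcal D^\beta a_\beta^{j,i})[X]\big)-\hat\kappa_k\big((\mathcal D^\beta b_\beta^{j,i})[X]\big)\Big\},$$
$$\tilde\kappa_k=\hat\kappa_k(N)+\Gamma_k(\hat\alpha). \tag{2.2}$$
Section 5.5 shows that the series converges almost surely, uniformly in $\beta$. The relevant rates are
$$v_k=v_k(T,\alpha)=\frac1T\int_1^{\log T}u^{-k(1-2\alpha)}\,du .$$

**Proposition 5** *If $X\in\mathcal F_\alpha$, then $\|\tilde\kappa_k-\kappa_k\|_p\le C\sqrt{v_k}$ for $2\le k\le K$ and every $p\ge1$.*

## 3 Rates for the corrected estimator

We recentre the data and exchange the empirical cumulants for the estimates (2.2). Set
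$$S(\xi)=\sum_{k=2}^K\big(\tilde\kappa_k-\hat\kappa_k(X)\big)\frac{(i\xi)^k}{k!},\qquad \tilde\varphi(\xi)=\overline{e^{i\xi X}}\,\exp\big(-i\xi\bar X+S(\xi)\mathbf 1_{|S(\xi)|\le1}\big),$$
$$\tilde f(x)=\frac1{2\pi}\int_{-D}^De^{-i\xi x}\tilde\varphi(\xi)\,d\xi .$$
The construction uses $J$ and $\theta$. It does not use $\alpha$, $\mu$ or $L$, and it is the same with or without WCL1.

**Theorem 6** *For every $\alpha\in J$ and $X\in\mathcal F_\alpha$,*
$$\mathbb E\Big\|\tilde f-f-\sum_{k=2}^K\frac{(-1)^k}{k!}(\tilde\kappa_k-\kappa_k)f^{(k)}\Big\|^2\le\frac{C\ell_T}T. \tag{3.1}$$
*Consequently, $\mathbb E\|\tilde f-f\|^2$ is at most $Cv_2$ on $\mathcal F_\alpha^{\rm loc}$, and at most $C(v_2+\log\log T/T)$ on $\mathcal F_\alpha$.*

## 4 The two halves of WCL: examples and sharpness

### 4.1 Examples

In both examples, $\theta$ and $L$ are chosen to fit the input.

**Example 1.** Let $U$ be the sum of a stationary Ornstein–Uhlenbeck process and an independent process, which is either zero or any input allowed by Definition 1. The Gaussian component gives $f_u(x,y)\le Cu^{-\alpha-1/2}f(x)$ for $u\le1$, as in Section 5.8. So $X\in\mathcal F_\alpha^{\rm loc}$. In particular, $\tilde f$ has the super optimal rate in the long memory counter-example of Comte & Merlevède (2005), although it makes no use of Gaussianity.

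**Example 2.** Let $U$ be a centred stationary Cox–Ingersoll–Ross process under the Feller condition. It has moments of all orders and a positive covariance function, and it is geometrically mixing (Genon-Catalot et al., 2000). Its fractional integral is the volatility model of Comte et al. (2012). It belongs to $\mathcal F_\alpha$, so the risk of $\tilde f$ is $o(\log T/T)$ for each $\alpha<1/2$.

### 4.2 About WCL2 and the threshold 1/4

In the rest of this section, $L$ is at least a constant $L_0(J,\theta)$. Infima are taken over all estimators based on $(X_t)_{0\le t\le T}$. The lower bounds hold even if $\alpha$ is known and $\mu=0$.

**Theorem 7** *For every $\alpha\in J$ and $k\ge2$,*
$$\inf_{\check\kappa}\sup_{\mathcal F_\alpha^{\rm loc}}\mathbb E(\check\kappa-\kappa_k)^2\ge cv_k,\qquad \inf_{\check f}\sup_{\mathcal F_\alpha^{\rm loc}}\mathbb E\|\check f-f\|^2\ge cv_2 .$$

**Remark 2.** For fixed $\alpha$, $v_k$ is of order $1/T$ exactly when $k>k_\alpha:=\lfloor1/(1-2\alpha)\rfloor$. Under WCL1, (3.1) therefore says that $\tilde f$ is super optimal up to a linear combination of the $f^{(k)}$ with $2\le k\le k_\alpha$. By Theorem 7, none of the corresponding cumulants can be estimated at rate $1/T$. A new obstruction appears at each of the orders $\alpha=1/4,\,1/3,\,3/8,\dots$

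### 4.3 About WCL1 and smooth sample paths

**Theorem 8** *For every $\alpha\in J$,*
$$\inf_{\check f}\sup_{\mathcal F_\alpha}\mathbb E\|\check f-f\|^2\ge c\,\frac{\log\log T}T .$$
*The supremum may be restricted to processes with infinitely differentiable paths.*

Since $K$ can be taken as large as we wish, Proposition 5 and Theorems 6–8 give the following statement, which contains the table of Section 1.1.

**Corollary 9** *Let $L\ge L_0(J,\theta)$. Uniformly in $\alpha\in J$, the minimax risk for $f$ is of order $v_2$ on $\mathcal F_\alpha^{\rm loc}$, and of order $v_2+\log\log T/T$ on $\mathcal F_\alpha$. For each $k\ge2$, the minimax risk for $\kappa_k$ is of order $v_k$ on both classes.*

## 5 Proofs

### 5.1 Moment bounds

Suppose that $Z$ and $Z'$ depend on $U$ through two half-lines at distance $u$. The classical covariance inequalities (see Rio, 2000) give
$$|\mathrm{Cov}(Z,Z')|\le C\min\big\{\mathrm{mix}(u)\|Z\|_\infty\|Z'\|_\infty,\ \mathrm{mix}(u)^{1/2}\|Z\|_4\|Z'\|_4\big\}. \tag{5.1}$$
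A joint cumulant vanishes when its arguments form two independent groups. Cutting $s=(s_1,\dots,s_k)$ at its largest gap, we get
$$|\mathrm{cum}(U_{s_1},\dots,U_{s_k})|\le Ce^{-\theta\,\mathrm{diam}(s)/(2k)}. \tag{5.2}$$

We use the Wick products $:\!U_{s_1}\cdots U_{s_k}\!:$ and three facts about them (Giraitis & Surgailis, 1986). They are multilinear. The product $:\!Z^k\!:$ is the $k$-th Appell polynomial of $Z$, evaluated at $Z$. Finally, the expectation of a product of Wick products, called rows, is the sum of the products of the cumulants of the blocks, over all partitions of the variables in which each block meets at least two rows.

For $q:\mathbb R^k\to\mathbb R$, put $Q(n)=\int_{n+[0,1)^k}|q|$ and $|q|_*^2=\sum_{n\in\mathbb Z^k}Q(n)^2$. Then $|q|_*\le|q|_2$ and $|a_\alpha|_*\le C$.

**Lemma 10** *For all $k,p\ge1$, $\ \big\|\int q(s):\!U_{s_1}\cdots U_{s_k}\!:ds\big\|_p\le C|q|_*$.*

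*Proof.* We may take $p$ even and $q$ compactly supported. Expand the $p$-th moment over partitions, and split the integrals into unit cells. Fix a partition, and fix the differences between the cell indices within each block. By (5.2), the weights of these choices are summable.

One free integer remains for each block. Row $r$ contributes a function $Q_r$ of the integers of the blocks that it meets, with $\sum Q_r^2\le|q|_*^2$. Each integer occurs in at least two of the $Q_r$. Sum out the integers one at a time, using
$$\sum_x\prod_rQ_r(x)\le\prod_r\Big(\sum_xQ_r(x)^2\Big)^{1/2},$$
which holds for two or more factors. The result is at most $|q|_*^p$. □

Let $Z_t=\int g(s)U_{t-s}ds$, and let $\bar A_k(Z)$ be the time average of $:\!Z_t^k\!:$. Put $G(j)=\int_{j-1}^{j+1}|g|$ and $r(n)=\sum_jG(j)G(j+n)$. The kernel of $\bar A_k(Z)$ satisfies $Q(n)\le CT^{-1}\sum_l\prod_iG(l-n_i)$, where $l$ indexes the unit cells that meet $I$. Hence
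$$\|\bar A_k(Z)\|_p^2\le\frac CT\sum_{|n|\le T}r(n)^k. \tag{5.3}$$
For $Z=Y$ we have $r(n)\le C(1+|n|)^{2\alpha-1}$.

The definition of Appell polynomials also gives the identity of formal series
$$\sum_{k\ge1}\big(\hat\kappa_k(Z)-\kappa_k(Z_0)\big)\frac{z^k}{k!}=\log\Big(1+\sum_{k\ge1}\bar A_k(Z)\frac{z^k}{k!}\Big). \tag{5.4}$$

### 5.2 Proof of Proposition 2

We factorize over many small blocks, in the spirit of Götze & Hipp (1983). Allow $u=\infty$ with $Y_\infty=0$, so that both bounds concern $Y_0-Y_u$. In this variable, $U_{-s}$ has weight $w(s)=a_\alpha(s)-a_\alpha(s+u)$ for $s>0$. The function $w$ is positive and decreasing. It satisfies $w(2s)\ge w(s)/4$, and $w(s)\ge c\min(u,1)s^{-2}$ for $s\ge1$.

Let $\varepsilon$ be a small constant. We may assume that $x=|\xi|\min(u,1)$ is large. Since $w(s)s^{1/4}\to0$, there is $\tau\ge cx^{1/2}$ with $|\xi|w(\tau)\tau^{1/4}=\varepsilon$.

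In the range of lags $[\tau,2\tau]$, place $n=\lfloor\tau^{1/4}\rfloor$ long intervals of length $\tau^{1/2}$. Separate and flank them by $n+1$ short intervals of length $\tau^{1/3}$. Let $Z_j$ and $Z_j'$ be the contributions of the long and short intervals to $\xi(Y_0-Y_u)$.

Lemma 10 gives $\|Z_j\|_3\le C\varepsilon$. The spectral density of $U$ is uniformly Lipschitz, so it is at least $c$ on $|\lambda|\le\tau^{-1/2}$. On that set, the Fourier transform of the restriction of $w$ to a long interval has modulus at least $cw(\tau)\tau^{1/2}$. Thus $\mathbb EZ_j^2\ge c\varepsilon^2$. By Taylor's formula we can fix $\varepsilon$ so that $|\mathbb Ee^{iZ_j}|\le\rho$ for a constant $\rho\in(0,1)$. Also, $\zeta_j=e^{iZ_j'}-1$ satisfies $\mathbb E|\zeta_j|\le z:=C\tau^{-1/12}$.

In $\mathbb Ee^{i\xi(Y_0-Y_u)}$, expand $\prod_j(1+\zeta_j)$ as a sum over sets $\mathcal A$ of short intervals. In the term indexed by $\mathcal A$, use (5.1) to factorize the expectation at every short interval outside $\mathcal A$. At least $n-2|\mathcal A|$ factors consist of a single $e^{iZ_j}$. In the other factors, take moduli and factorize at the long intervals. The term is thus at most
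$$\rho^{\,n-2|\mathcal A|}z^{|\mathcal A|}+Cn2^{|\mathcal A|}e^{-\theta\tau^{1/3}} .$$
Summing over $\mathcal A$ gives
$$\rho^n(1+z\rho^{-2})^{n+1}+Cn3^{n+1}e^{-\theta\tau^{1/3}}\le Ce^{-cn}.$$
Since $n\ge cx^{1/8}$, the proof is complete. □

### 5.3 Proof of Proposition 3

The remainder $R(\xi)$ is the time average of $H_\xi(Y_t)$, where
$$H_\xi(x)=e^{i\xi x}-\varphi(\xi)\sum_{k=0}^K(i\xi)^kA_k(x)/k! .$$
Write $H=H_\xi$. Since $A_k'=kA_{k-1}$ and $\mathbb EA_k(Y_0)=0$ for $k\ge1$,
$$\mathbb EH^{(j)}(Y_0)=0,\qquad 0\le j\le K. \tag{5.5}$$
Put $c_u(\xi)=\mathbb E[H_\xi(Y_u)H_{-\xi}(Y_0)]$. By Proposition 2, all moments of $H_\xi(Y_0)$ are bounded uniformly in $\xi$, and
$$|c_u(\xi)-\mathbb Ee^{i\xi(Y_u-Y_0)}|\le Ce^{-c|\xi|^{1/8}}. \tag{5.6}$$

*Long lags.* Let $u$ be large, and put $b=(\log u)^2$, $\delta=bu^{2\alpha-2}$ and $\Lambda=(1+|\xi|)^{K+2}$. Write $Y_u=Z_1+Z_2+Z_3$, according as the time of the input is below $u/2-b$, within $b$ of $u/2$, or above $u/2+b$. By Lemma 10,
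$$\|Z_1\|_p\le Cu^{\alpha-1/2},\qquad\|Z_2\|_p\le C\sqrt\delta,\qquad\|Z_3\|_p\le C .$$

Let $\Theta$ be $1$ or $H_{-\xi}(Y_0)$, and let $j\le K$. Taylor's formula gives
$$\mathbb E[\Theta H^{(j)}(Y_u)]=\mathbb E[\Theta H^{(j)}(Z_1+Z_3)]+\mathbb E[\Theta Z_2H^{(j+1)}(Z_1+Z_3)]+O(\Lambda\delta).$$
Every derivative of $H$, evaluated at $z_1+z_3$, is a finite sum of products of a function of $z_1$ and a function of $z_3$. So (5.1) applies to both terms on the right.

In the second term, first delete from $Z_1$ and $Z_3$ the times within $2b$ of $u/2$, at a cost $O(\Lambda\delta)$. The centred variable $Z_2$ is then at distance $b$ from all other factors, so this term is $O(\Lambda\delta)$. With $\tilde H(z)=\mathbb EH(z+Z_3)$, we obtain
$$\mathbb E[\Theta H^{(j)}(Y_u)]=\mathbb E[\Theta\tilde H^{(j)}(Z_1)]+O(\Lambda\delta). \tag{5.7}$$

Take $\Theta=1$. By (5.5), $\mathbb E\tilde H^{(j)}(Z_1)=O(\Lambda\delta)$ for $j\le K$. Moreover $|\tilde H^{(K+1)}|\le\Lambda$. Expanding at $0$, downward induction on $j$ yields
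$$|\tilde H^{(j)}(0)|\le C\Lambda\big(\delta+u^{(\alpha-1/2)(K+1-j)}\big).$$
By the choice of $K$, it follows that $\|\tilde H(Z_1)\|_2\le C\Lambda(\delta+u^{-2})$.

Now (5.7) with $j=0$ and $\Theta=H_{-\xi}(Y_0)$ gives $|c_u(\xi)|\le C\Lambda u^{-1-2\epsilon}$, where $\epsilon=(1-2\alpha_+)/4$. For $u\ge u_0$, (5.6) and Proposition 2 also give $|c_u(\xi)|\le Ce^{-c|\xi|^{1/8}}$. Taking the geometric mean,
$$|c_u(\xi)|\le Cu^{-1-\epsilon}e^{-c|\xi|^{1/8}},\qquad u\ge u_0. \tag{5.8}$$

*Short lags.* Integrate the identity
$$\mathbb E|R(\xi)|^2=\frac4T\int_0^{T/2}\Big(1-\frac{2u}T\Big)\,\mathrm{Re}\,c_u(\xi)\,du$$
against $(1-|\xi|/2D)_+$. This weight is at least $1/2$ on $[-D,D]$, and it is the Fourier transform of a probability density $\Phi_D$, the Fejér kernel. By (5.6) and (5.8),
$$\mathbb E\int_{-D}^D|R|^2\le\frac CT\Big(1+\int_0^{u_0}\mathbb E\Phi_D(Y_u-Y_0)\,du\Big).$$
Under WCL1, the last integral is at most $\int\omega+\sup f\le C$. In general, Proposition 2 bounds it by $C\int_0^1\min(D,1/u)\,du\le C\log\log T$. □

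### 5.4 Proof of Proposition 4

Empirical covariances and empirical cumulants of order at least two are invariant under shifts. Here and in Section 5.5 we may therefore take $\mu=0$. Put $\eta=\sqrt{m/T}$ and $n=T/(2m)$.

*Bounds on the filters.* Write $g\{U\}_t=m^{-1/2}\int g(s/m)U_{t-s}\,ds$. We have
$$\psi[X]=m^{\alpha-1/2}\big(a_\alpha*(\psi\mathbf 1_{[0,n]})\big)\{U\},\qquad \|g\{U\}_t\|_p\le C|g|_2,\qquad |a_\alpha*\psi|_2\le C(|\psi|_1+|\psi|_2). \tag{5.9}$$
These follow respectively from a change of variables, from Lemma 10, and from Young's inequality after splitting $a_\alpha$ at $1$.

Call a family $(g_\beta)_{\beta\in J}$ supported in $[0,2]$ *regular of size $w$* if $\beta\mapsto dg_\beta$ is $C^2$ in total variation, with derivatives of orders $0,1,2$ bounded by $w$. Let $\psi_\beta=\mathcal D^\beta g_\beta$ and $i\le2$.

Since $dg_\beta$ has total mass zero, $|\partial_\beta^i\psi_\beta(s)|\le Cws^{-1-\beta}(\log s)^i$ for $s\ge4$. Since $\beta\le\alpha_+<1/2$, the function $\partial_\beta^ia_{1-\beta}$ is locally square integrable, uniformly in $\beta$. Hence
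$$|\partial^i_\beta\psi_\beta|_1+|\partial_\beta^i\psi_\beta|_2\le Cw,\qquad \big|a_\alpha*(\mathbf 1_{(n,\infty)}\partial_\beta^i\psi_\beta)\big|_2\le Cw\,n^{\alpha-\beta-1/2}(\log n)^i. \tag{5.10}$$
The second bound follows from (5.9) after rescaling $s$ by $n$. It is always $o(w)$, and it is $O(w\eta)$ when $\beta=\alpha$ and $i=0$.

*Fluctuations.* Take $g_\beta=\mathbf 1_{[0,1)}$, and put
$$h_\beta=a_\alpha*\psi_\beta,\qquad h_\beta^T=a_\alpha*(\psi_\beta\mathbf 1_{[0,n]}),\qquad e=a_\alpha*\chi .$$
The function $e$ vanishes on $[0,2]$ and is $O((1+s)^{\alpha-2})$. By (5.9), $m^{1-2\alpha}\hat\Psi(\beta)$ is the empirical covariance of $h_\beta^T\{U\}$ and $e\{U\}$. Their true covariance is
$$\Psi(\beta)=\langle h^T_\beta,e*c_m\rangle,\qquad c_m(s)=m\,\mathrm{Cov}(U_0,U_{ms}).$$

For $Z=g\{U\}$ and $Z'=e\{U\}$, the empirical covariance minus the true one equals $\overline{:\!ZZ'\!:}-\bar Z\,\bar Z'$. The kernel of $Z'$ has $\mathbb L_1$-norm $\sqrt m\,|e|_1$. By Young's inequality, the kernel of $\overline{:\!ZZ'\!:}$ has $\mathbb L_2$-norm at most $C\eta|g|_2$, and that of $\bar Z'$ at most $C\eta$. So, by Lemma 10, the difference is at most $C\eta|g|_2$ in $\mathbb L_p$.

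Apply this to $g=h_\beta^T$ and to $g=\partial_\beta h_\beta^T$, and use
$$\sup_J|F|\le|F(\alpha)|+\int_J|F'|. \tag{5.11}$$
We obtain $\big\|\sup_J|m^{1-2\alpha}\hat\Psi-\Psi|\big\|_p\le C\eta$.

*Identification.* We have $h_\alpha=\mathbf 1_{[0,1)}$, whose support is at distance $1$ from that of $e$. Thus $|\Psi(\alpha)|\le C\eta$ by (5.2) and (5.10).

Let $d=\alpha-\beta$. We have $|h_\beta-h_\alpha|_2\le C|d|$, and $e*c_m-\sigma^2e\to0$ in $\mathbb L_2$, uniformly over the classes. Together with (5.10) for $i=1$, this gives
$$\Psi(\beta)-\Psi(\alpha)=\sigma^2\langle h_\beta,e\rangle+o(1)|d|$$
as $T\to\infty$, uniformly in $\beta$. Now $h_\beta(s)=(s^d-(s-1)^d)/\Gamma(1+d)$ for $s>1$, so
$$\langle h_\beta,e\rangle=\int_2^\infty\big(h_\beta(s)-h_\beta(s+1)\big)\,(a_\alpha*\mathbf 1_{[2,3]})(s)\,ds,$$
$$h_\beta(s)-h_\beta(s+1)=\frac{d(1-d)}{\Gamma(1+d)}\int_0^1\!\!\int_0^1(s-1+x+y)^{d-2}\,dx\,dy .$$
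The integrand has constant sign. Therefore $|\Psi(\beta)-\Psi(\alpha)|\ge c|\beta-\alpha|$ on $J$. Since $|\hat\Psi(\hat\alpha)|\le|\hat\Psi(\alpha)|$,
$$c|\hat\alpha-\alpha|\le2\sup_J|m^{1-2\alpha}\hat\Psi-\Psi|+2|\Psi(\alpha)| .$$
Hence $\|\hat\alpha-\alpha\|_p\le C\eta$. □

### 5.5 Proof of Proposition 5

Put $\nu=m^{k(\alpha-1/2)}$, and note that $\nu\eta\le C\sqrt{v_k}$.

*An identity for the cumulant.* We have $Y=m^{\alpha-1/2}a_\alpha\{U\}$ and $N=m^{\alpha-1/2}b_\alpha\{U\}$. For $g=a_\alpha$ or $g=b_\alpha$, the number $\nu\kappa_k(g\{U\}_0)$ is a weighted integral of the cumulant function of $U$ over $k$-tuples of lags. By (5.2), the tuples of diameter above $m$ contribute at most $Ce^{-\theta m/(4k)}\le C/T$ in absolute value.

By stationarity, $\nu\sum_{i}(-1)^i\kappa_k(g^{j,i}\{U\}_0)$ is the contribution of the tuples contained in $[jm,(j+2)m)$ whose smallest lag is below $(j+1)m$. For $j\ge0$, these regions are disjoint and cover all tuples of diameter at most $m$. The terms $j=0$ coincide for $a_\alpha$ and $b_\alpha$. Therefore
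$$\kappa_k=\kappa_k(N_0)+\nu\sum_{j\ge1}\sum_{i=0}^1(-1)^i\big\{\kappa_k(a_\alpha^{j,i}\{U\}_0)-\kappa_k(b_\alpha^{j,i}\{U\}_0)\big\}+O(1/T). \tag{5.12}$$

*The first term.* The kernel of $N$ is bounded by $Cs^{\alpha-1}\min(1,m/s)$. So in (5.3) we have $r(l)\le C(1+|l|)^{2\alpha-1}\min(1,m/|l|)$, and $\|\bar A_i(N)\|_p\le C\sqrt{v_i}$ for every $i\ge1$.

By (5.4), $\hat\kappa_k(N)-\kappa_k(N_0)$ is $\bar A_k(N)$ plus a combination of products of at least two of the $\bar A_i(N)$. These products are $O(\log T/T)$ in $\mathbb L_p$. Thus $\|\hat\kappa_k(N)-\kappa_k(N_0)\|_p\le C\sqrt{v_k}$.

*The series.* For $j\ge1$, the families $a_\beta^{j,i}$ and $b_\beta^{j,i}$ are regular of size $w_j=Cj^{\alpha_+-1}\log^2(j+1)$, and $\sum_jw_j^k\le C$. Joint empirical cumulants are multilinear. By Hölder's inequality, that of stationary processes $Z^1,\dots,Z^k$ has $\mathbb L_p$-norm at most $C\prod_l\|Z^l_0\|_{kp}$. We pass from $\Gamma_k(\hat\alpha)$ to the series in (5.12) in three steps.

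First, by (5.9) and (5.10), the $j$-th term of $\Gamma_k(\beta)$ and its first two derivatives are at most $C\nu w_j^k$ in $\mathbb L_p$. By (5.11), the series and its derivative converge uniformly, and $\|\sup_J|\Gamma_k'|\|_p\le C\nu$. Proposition 4 then gives
$$\|\Gamma_k(\hat\alpha)-\Gamma_k(\alpha)\|_p\le C\nu\eta .$$

Second, let $g=a_\alpha^{j,i}$ or $g=b_\alpha^{j,i}$. By (5.10), replacing $(\mathcal D^\alpha g)[X]$ by $m^{\alpha-1/2}g\{U\}$ changes its empirical cumulant by at most $C\nu w_j^k\eta$ in $\mathbb L_p$.

Third, $g$ is bounded by $w_j$ and supported in $[0,2]$. For $Z=g\{U\}$ we thus have $r(l)\le Cw_j^2\mathbf 1_{|l|\le2m+2}$, and (5.3) gives $\|\bar A_q(Z)\|_p\le Cw_j^q\eta$ for $q\ge1$. By (5.4),
$$\|\hat\kappa_k(Z)-\kappa_k(Z_0)\|_p\le Cw_j^k\eta .$$

Summing over $j$, the three steps cost $C\nu\eta\le C\sqrt{v_k}$ in total. □

### 5.6 Proof of Theorem 6

Define
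$$P(z)=\sum_{k=0}^K\bar A_k\frac{z^k}{k!},\qquad Q(z)=\sum_{k=1}^K(\hat\kappa_k(Y)-\kappa_k)\frac{z^k}{k!},\qquad \mathcal E(z)=\sum_{k=2}^K(\tilde\kappa_k-\kappa_k)\frac{z^k}{k!},$$
and put $\lambda=\max_{1\le k\le K}|\bar A_k|^{1/k}$. Since $1-2\alpha\ge1/(K+1)$, (5.3) gives $\|\bar A_k\|_p^2\le CT^{-k/(K+1)}$ for $k\le K$. Hence $\|\lambda^{K+1}\|_p\le CT^{-1/2}$.

By (5.4), $Pe^{-Q}-1$ vanishes to order $K+1$ at zero. As polynomials in $\lambda z$, both $P$ and $Q$ have bounded coefficients. So, for $\lambda|z|\le1$,
$$|Q(z)|\le C\lambda|z|,\qquad|P(z)e^{-Q(z)}-1|\le C(\lambda|z|)^{K+1}.$$

Let $\Omega$ be the event that $D\lambda$ and all the $D^K|\tilde\kappa_k-\kappa_k|$ are below a small constant. Markov's inequality with a high moment gives $\mathbb P(\Omega^c)\le CT^{-4}$. Since $|\tilde\varphi|\le e$, the contribution of $\Omega^c$ to (3.1) is $O(1/T)$.

On $\Omega$, for $|\xi|\le D$, the quantity $S(\xi)=\mathcal E(i\xi)-Q(i\xi)+i\xi\bar Y$ has modulus at most $1$. By (2.1),
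$$\tilde\varphi(\xi)=\big(\varphi(\xi)P(i\xi)+R(\xi)\big)e^{\mathcal E(i\xi)-Q(i\xi)}.$$
It follows that
$$\big|\tilde\varphi(\xi)-\varphi(\xi)(1+\mathcal E(i\xi))\big|\le C|\varphi(\xi)|\big((\lambda|\xi|)^{K+1}+|\mathcal E(i\xi)|^2\big)+C|R(\xi)| .$$
By Propositions 2, 3 and 5, the mean integrated square of the right side over $[-D,D]$ is at most $C\ell_T/T$. The frequencies $|\xi|>D$ contribute at most $Ce^{-c(\log T)^{9/8}}$. Plancherel's formula gives (3.1). The risk bounds follow from Proposition 5, since $v_k\le v_2$ and $1/T\le Cv_2$. □

### 5.7 A family of perturbations

Let $W,W'$ be independent two-sided Brownian motions. Take $\delta\in[1/\log T,1/2]$, and put $\delta'=\sqrt{1-\delta^2}$ and $B=\delta'W+\delta W'$. Let $h$ be a fixed bounded probability density on $[0,1]$, and put $V=a_\alpha*h$. Then $0\le V(t)\le C(1+t)^{\alpha-1}$ for $t\ge0$, and $V(t)\ge a_\alpha(t)$ for $t\ge1$.

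Let $M=\log T/(8\theta)$. A *drift* is a centred stationary process $F_s=F_s(W)$, given by a fixed functional of the increments of $W$ on $[s-M,s]$, such that $\|F_0\|_p\le2^pT^{-1/3}$ for all $p\ge1$. It is *contracting* if, for every path $W$ and every locally integrable $u$,
$$\Big|F_s\Big(W+\int u\Big)-F_s(W)\Big|\le\frac1{4M}\int_{s-M}^s|u_r|\,dr .$$
Set
$$U^F_t=\int h(t-s)(dB_s+F_s\,ds),\qquad X_t^F=\int V(t-s)(dB_s+F_s\,ds),$$
and let $\mathbb P_F$ be the law of $(X^F_t)_{0\le t\le T}$.

We have $X_0^F=X_0^0+\Xi$, where $\Xi=\int_0^\infty V(t)F_{-t}\,dt$. Split this integral into blocks of length $M$. The even blocks are independent, and so are the odd ones. The Marcinkiewicz–Zygmund inequality gives
$$\|\Xi\|_p\le C\sqrt M\,\|F_0\|_p,\qquad p\ge2. \tag{5.13}$$

**Lemma 11** *If $L$ is large enough, then $X^F\in\mathcal F_\alpha$ for every drift $F$. If $F,F'$ are drifts and $F$ is contracting, the Kullback–Leibler divergence satisfies*
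$$\mathrm{KL}(\mathbb P_{F'},\mathbb P_F)\le CT\,\mathbb E(F'_0-F_0)^2 .$$

*Proof.* The moment condition is clear, and $\sigma\ge1-(2M\mathbb EF_0^2)^{1/2}\ge1/2$. The mixing coefficient of $U^F$ vanishes beyond $M+1$. So it suffices to show that $\mathrm{mix}(1)\le e^{-\theta M}=T^{-1/8}$.

The variables $U_t^F$, $t\ge1$, are functions of the increments after time $0$ of the pair $(W,\ W'+\delta^{-1}\int F)$. If $F$ is replaced by zero on $[0,M]$, these increments become independent of the past of $(W,W')$. By the Cameron–Martin formula, applied conditionally on $W$, the replacement changes their joint law with that past by a divergence of at most $M\mathbb EF_0^2/(2\delta^2)$. Pinsker's inequality gives
$$\mathrm{mix}(1)\le C\sqrt M\,T^{-1/3}\log T\le T^{-1/8}.$$

For the second claim, put $\Delta=F'-F$. We first move the effect of the remote past into a bounded time interval. Euler's integral gives the identity used in the prediction of fractional processes: for $x,y>0$,
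$$a_\alpha(x+y)=\int_0^xa_\alpha(x-r)\,\pi(r,y)\,dr,\qquad\pi(r,y)=\frac{\sin\pi\alpha}\pi\,\frac{y^\alpha}{r^\alpha(r+y)} .$$
Define $d_{r-1}=\int_{T-1}^\infty\pi(r,y)\Delta_{-1-y}\,dy$ for $0<r\le T+1$, and $d=0$ elsewhere. Convolving the identity with $h$, we get
$$\int V(t-s)\,d_s\,ds=\int_{-\infty}^{-T}V(t-s)\Delta_s\,ds,\qquad0\le t\le T. \tag{5.14}$$
The process $d$ depends only on the increments of $W$ before $-T$. Since $\Delta$ is centred and $M$-dependent, $\mathbb Ed_{r-1}^2\le CM\,\mathbb E\Delta_0^2\,r^{-2\alpha}T^{2\alpha-1}$. Thus $\mathbb E|d|_2^2\le CM\,\mathbb E\Delta_0^2$.

Now let $dW^*_s=dW_s+u_s\,ds$, where $u$ vanishes outside $[-T,T]$ and solves there
$$\delta'u_s=\Delta_s+d_s+F_s(W)-F_s(W^*).$$
Since $F$ is contracting, Picard iteration in $\mathbb L_2[-T,T]$ gives an adapted solution, and $\mathbb E|u|_2^2\le CT\,\mathbb E\Delta_0^2$. By (5.14), the process $X^F$ built from $(W^*,W')$ coincides on $[0,T]$ with the process $X^{F'}$ built from $(W,W')$.

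The divergence from Wiener measure of a Brownian motion with adapted drift $u$ is at most $\frac12\mathbb E|u|_2^2$ (Föllmer's inequality; see Lehec, 2013, Proposition 1). Apply this conditionally on $W'$ and on the increments of $W$ before $-T$. The claim follows, since measurable maps do not increase divergence. □

We shall also use the two-point inequality. If two laws have divergence at most $C$ and their parameters are at distance $\rho$, then the two quadratic risks of any estimator sum to at least $e^{-C}\rho^2/4$. This follows from Lemma 2.6 of Tsybakov (2009).

### 5.8 Proof of Theorem 7

Take $h=\mathbf 1_{[0,1]}$ and $\delta=1/2$. For any drift, $X^F$ is the sum of the Gaussian process $X'_t=\delta\int V(t-s)\,dW'_s$ and an independent process. For $u\le1$, the conditional variance of $X'_u$ given $X'_0$ is at least $\delta^2\int_0^uV^2\ge cu^{2\alpha+1}$. Conditioning on the independent part, we get
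$$f_u(x,y)\le Cu^{-\alpha-1/2}f(x),\qquad f\le C .$$
So WCL1 holds with $\omega=Cf$, and $X^F\in\mathcal F_\alpha^{\rm loc}$ for $L$ large.

For $y\in[0,M]^{k-1}$, put
$$q(y)=\int_0^\infty V(t)\prod_{i=1}^{k-1}V(t+y_i)\,dt,$$
and put $q=0$ elsewhere. Let $x=1+\max_iy_i$. Restricting the integral to $[x,2x]$ shows that $q(y)\ge cx^{k(\alpha-1)+1}$. Hence
$$|q|_2^2\ge c\int_1^Mx^{2k(\alpha-1)+2}\,x^{k-2}\,dx\ge cTv_k .$$

Let $F_s$ be the multiple Wiener–Itô integral of order $k-1$, with respect to $W$, of the kernel
$$(s_1,\dots,s_{k-1})\mapsto\frac{q(s-s_1,\dots,s-s_{k-1})}{\sqrt T\,|q|_2}.$$
Then $\mathbb EF_0^2=(k-1)!/T$, and $F$ is a drift by hypercontractivity. The zero drift is contracting, so Lemma 11 gives $\mathrm{KL}(\mathbb P_F,\mathbb P_0)\le C$.

The joint cumulant of $\Xi$ and $k-1$ copies of $X_0^0$ equals $\mathbb E[\Xi:\!(X_0^0)^{k-1}\!:]$. By multilinearity, (5.13) and the isometry for multiple integrals,
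$$\kappa_k(X_0^F)-\kappa_k(X_0^0)=k!\,(\delta')^{k-1}\frac{|q|_2}{\sqrt T}+O(M/T)\ge c\sqrt{v_k}.$$
The two-point inequality proves the first bound.

For $k=2$, both $X^F$ and $X^0$ are centred Gaussian processes. Their variances lie in a fixed compact subset of $(0,\infty)$ and differ by at least $c\sqrt{v_2}$. Their marginal densities are therefore at distance at least $c\sqrt{v_2}$, which proves the second bound. □

### 5.9 Proof of Theorem 8

Take $h\in C^\infty(\mathbb R)$ supported in $[0,1]$, and $\delta=1/\log T$. All the processes $X^F$ then have infinitely differentiable paths, and $\mathbb E(X^0_u-X_0^0)^2\le Cu^2$.

Put $\epsilon=(1-2\alpha_+)/6$, and let $\mathcal N$ be the set of integers in $[M^{\epsilon/2},M^\epsilon]$. For $j\in\mathcal N$, let $\psi_j(x)=e^{ijx-x^2/2}$. Periodization and Parseval's identity give
$$\sum_j|\langle g,\psi_j\rangle|^2\le C\|g\|^2,\qquad g\in\mathbb L_2(\mathbb R). \tag{5.15}$$
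We show that each frequency $j\in\mathcal N$ contributes at least $c/(Tj)$ to the risk.

*The direction of perturbation.* For $t\ge0$, let $P_t$ be convolution with the centred normal law of variance $\int_0^tV^2$. Put
$$Z_t=\int_{-\infty}^0V(t-s)\,dB_s,\qquad\gamma_t=V(t)\,(P_t\psi_j')(Z_t),\qquad G_j=\int_0^1\gamma_t\,dt,$$
and $\gamma_t=0$ for $t<0$. By Fourier inversion,
$$\sup|P_t\psi_j^{(i)}|\le Ce^{-cj^2},\qquad t\ge1,\ \ i=0,1,2. \tag{5.16}$$
In particular, $\mathbb E\psi_j(X_0^0)$ and $\mathbb EG_j$ are $O(e^{-cj^2})$.

The Clark–Ocone formula and stationarity give
$$\mathrm{Cov}\big(\psi_j(X^0_u),\psi_j(X_0^0)\big)=\int\mathbb E[\gamma_{t+u}\gamma_t^\dagger]\,dt,$$
where $\dagger$ denotes complex conjugation. Integrate over $|u|\le1$. By (5.16) and $V\in\mathbb L_2$,
$$\mathbb E|G_j|^2=\int_{-1}^1\mathbb E[\psi_j(X_u^0)\psi_j(X_0^0)^\dagger]\,du+O(e^{-cj^2}).$$
Let $s^2=\mathbb E(X_u^0-X_0^0)^2$. The sum and the difference of $X_u^0$ and $X_0^0$ are independent, so the last integrand equals
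$$\mathbb E\big[e^{-(X_u^0+X_0^0)^2/4}\big]\,(1+s^2/2)^{-1/2}\,e^{-j^2s^2/(2+s^2)} .$$
This is positive, and at least $c$ for $|u|\le1/j$. Hence the real or the imaginary part of $G_j$ has variance at least $c/j$. From now on, replace $\psi_j$, $\gamma_t$ and $G_j$ by that part. Then $s_j^2:=\mathrm{Var}\,G_j\ge c/j$, and (5.15) remains true for real $g$.

Define $G_j^*$ by replacing $Z_t$ with $\int_{-M}^0V(t-s)\,dW_s$ in $G_j$, and then centring. This Wiener integral is defined for every continuous path, by integration by parts. Since $|\psi_j''|\le Cj^2$,
$$\|G_j^*-(G_j-\mathbb EG_j)\|_2\le Cj^2(\delta+M^{\alpha-1/2})=o(s_j), \tag{5.17}$$
uniformly in $j\in\mathcal N$.

*The hypercube.* For $\tau\in\{-1,1\}^{\mathcal N}$, let $F^\tau$ be the stationary process with
$$F_0^\tau=T^{-1/2}\sum_{j\in\mathcal N}\tau_jG_j^*/s_j .$$
Its supremum and its Lipschitz constant are at most $T^{-1/2}(\log T)^C$, so it is a contracting drift. By Lemma 11 and (5.17), two vectors $\tau$ that differ in one coordinate give laws with divergence at most $C$.

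Let $f_\tau$ be the marginal density of $X^{F^\tau}$. By Taylor's formula, (5.13) and stationarity,
$$\langle f_\tau,\psi_j\rangle=\mathbb E\psi_j(X_0^0)+\int_0^\infty\mathbb E[F_0^\tau\gamma_t]\,dt+O\big((\log T)^C/T\big).$$
By (5.17), $\int_0^1\mathbb E[G_j^*\gamma_t]\,dt=s_j^2(1+o(1))$.

The centred variable $G_j^*$ is independent of the part of $Z_t$ that comes from times before $-M$. For $t\ge1$, the remaining part has standard deviation at most $C\sqrt M\,t^{\alpha-1}$. Hence (5.16) gives
$$\int_1^\infty|\mathbb E[G_j^*\gamma_t]|\,dt\le Cs_j\sqrt M\,e^{-cj^2}\int_1^\infty t^{2\alpha-2}\,dt=o(s_j^2).$$
Changing the sign of $\tau_j$ therefore changes $\langle f_\tau,\psi_j\rangle$ by at least $s_j/\sqrt T\ge c(Tj)^{-1/2}$, whatever the other signs are.

We conclude as in Assouad's lemma. Use (5.15), average over $\tau$, and apply the two-point inequality along the edges in each direction $j$. For every estimator $\check f$,
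$$\max_\tau\mathbb E_\tau\|\check f-f_\tau\|^2\ge c\sum_{j\in\mathcal N}\frac1{Tj}\ge c\,\frac{\log M}T\ge c\,\frac{\log\log T}T .\qquad\square$$
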